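\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\St}{\widetilde{\mathcal{S}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{From Truncated to Untruncated $\sH_2$ Optimality\\
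for Bilinear Quadratic Output Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated $\sH_2$ model reduction of a bilinear quadratic output system fits the Volterra kernels only up to an index $K$. First-order necessary conditions for this problem are known, but a minimizer may fail to exist or may have infinite untruncated error. We give an explicit correction that turns every reduced model with a stable state matrix into a mean-square stable model of the same order. If the original system is mean-square stable and $K\geq 2L-1$, the untruncated error after the correction is at most $\Gamma$ times the truncated error before it, plus $1+\Gamma$ times the tail of the original system beyond the index $L$. The constant $\Gamma$ depends only on $K$ and $L$, and it is $1+O(L^2/K^2)$ for $K\geq 3L$. No bound of this form holds for $K\leq 2L-2$. If, in addition, the optimal error at order $r$ is smaller than at order $r-1$, then for all large $K$ global minimizers exist and are mean-square stable without correction, and their untruncated errors converge geometrically to the optimal one.
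\end{abstract}

\section{Introduction}

This paper is concerned with bilinear quadratic output (BQO) systems
\begin{subequations}\label{eq:BQO}
\begin{align}
\dot x(t)&=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t)+Bu(t),\qquad x(0)=0,\\
y(t)&=Cx(t)+\begin{bmatrix}x(t)^TM_1x(t)&\cdots&x(t)^TM_px(t)\end{bmatrix}^T,
\end{align}
\end{subequations}
with $A,N_k\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, and symmetric $M_j\in\R^{n\times n}$. We abbreviate \eqref{eq:BQO} by $\So=(A,B,C,\mathcal N,\mathcal M)$, where $\mathcal N=[N_1\,\dots\,N_m]$ and $\mathcal M=[M_1\,\dots\,M_p]$. The class contains the bilinear systems ($\mathcal M=0$) and the linear systems with quadratic output ($\mathcal N=0$). Model reduction asks for a system $\Sh=(\wh A,\wh B,\wh C,\wh{\mathcal N},\wh{\mathcal M})$ of the same form and of order $r\ll n$ for which the $\sH_2$ error $\norm{\So-\Sh}$ is small.

First-order conditions for minimizing this error are available for bilinear systems \cite{ZhaL02,BenB12,FlaG15}, for linear systems with quadratic output \cite{ReiPGG24}, and for BQO systems \cite{FasGP26a}. If $\mathcal N\neq0$, they involve large generalized Sylvester equations. A common remedy is to truncate the Volterra series, as in \cite{FlaG15} for bilinear systems and in \cite{BenGG18} for quadratic-bilinear systems; the effect of inexact solves on the truncated iteration is studied in \cite{ChoA19}. For BQO systems, Fa{\ss}bender, Gugercin, and Peters \cite{FasGP26b} minimize $\norm{\So^K-\Sh^K}$, where the superscript means that all kernels with an index above $K$ are discarded. Their main result, recalled as Theorem~\ref{thm:FGP} below, gives necessary conditions for a local minimum in terms of standard Sylvester equations.

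Two arguments in \cite{FasGP26b} connect this problem with the untruncated one. The first is that the truncated conditions, evaluated at a fixed reduced model, tend to the untruncated conditions as $K\to\infty$. The second is the estimate
\begin{equation}\label{eq:triangle}
\norm{\So-\Sh}\leq\norm{\So-\So^K}+\norm{\So^K-\Sh^K}+\norm{\Sh-\Sh^K}.
\end{equation}
However, the minimizer changes with $K$, and nothing in the truncated problem controls the last term of \eqref{eq:triangle}. This term can be infinite at every global minimizer. We are not aware of an earlier result that compares the outcome of the truncated problem with the untruncated optimum without an assumption on this term.

Our contributions, all for mean-square stable $\So$, are as follows.
\begin{itemize}
\item For $K\geq2L-1$ and any $\Sh$ with stable $\wh A$, we construct a mean-square stable system $\St$ of order $r$ with
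\[
\norm{\So-\St}\leq\Gamma\norm{\So^K-\Sh^K}+(1+\Gamma)\norm{\So-\So^L},\qquad
\Gamma=\Bigl(1+\frac{\pi^2(L-1)^2}{4(K-2L+2)^2}\Bigr)^{2}.
\]
Global optimality thus passes from the truncated to the untruncated problem, up to the factor $\Gamma$ and the tail of $\So$, for all $n$ and $r$. For solutions of the conditions of \cite{FasGP26b} we also bound the size of the correction (Theorem~\ref{thm:main}).
\item If order $r$ gives a smaller optimal error than order $r-1$, we prove that for all large $K$ global minimizers of the truncated problem exist and need no correction (Theorem~\ref{thm:large}).
\item We show that neither the condition $K\geq2L-1$ nor the correction can be dropped from Theorem~\ref{thm:main}. For $L\geq 2$, every correction computed from $\Sh$ alone has a constant that exceeds $1$ by at least a fixed multiple of $(L/K)^3$ (Section~\ref{sec:examples}).
\end{itemize}

Several ingredients have classical origins. Stability through a least-squares fit of the shift to windowed data is the principle of the autocorrelation method in linear prediction \cite{Mak75}, and a related device is used in subspace identification \cite{Mac95}. Products of orthogonal projections appear in the error analysis of tensor trains \cite{Ose11} and of weighted automata \cite{KulJS15}. Shift realizations of bilinear systems go back to \cite{Fra80}, and the existence of $\sH_2$ optimal linear models was proved by compactness in \cite{Bar86}. The new step is the estimate of Lemma~\ref{lem:transfer}, which does not depend on the order or on the size of the matrices $\wh N_k$.

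Section~\ref{sec:2} collects two elementary propositions, and Section~\ref{sec:3} recalls the system-theoretic background. The main results are proved in Section~\ref{sec:4}. Section~\ref{sec:5} states the algorithm and gives three examples that delimit the results.

\section{Preliminaries}\label{sec:2}

For matrices and operators, $\norm{\cdot}$ is the operator norm. The Frobenius norm is $\norm{\cdot}_F$, the Moore--Penrose inverse of $G$ is $G^\dagger$, and $\rho(\cdot)$ is the spectral radius. Inequalities between symmetric matrices refer to the semidefinite order. A matrix is stable if its eigenvalues have negative real parts. All Hilbert spaces are real, and an asterisk denotes the adjoint.

The first proposition is our test for stability.

\begin{proposition}\label{prop:pos}
Let $\sT$ be a linear map on the symmetric $r\times r$ matrices that preserves positive semidefiniteness. Then $\norm{\sT}=\norm{\sT(I)}$. If $\sT(I)\leq\gamma G$ and $\sT^K(G)\leq\mu G$ for some $G\geq0$, $K\geq 1$, and $\gamma,\mu>0$, then $\rho(\sT)\leq\mu^{1/K}$.
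\end{proposition}
\begin{proof}
The first claim follows by applying $\sT$ to $-\norm{X}I\leq X\leq\norm{X}I$. Hence $\norm{\sT^{jK+1}}=\norm{\sT^{jK+1}(I)}\leq\gamma\mu^j\norm{G}$ for all $j$, which gives the second claim.
\end{proof}

The second proposition concerns products of projections.

\begin{proposition}\label{prop:proj}
Let $E_1,E_2,\dots$ be orthogonal projections on a Hilbert space, and let $v_j=E_jv_{j-1}$ for $j\geq1$. Then
\begin{equation}\label{eq:proj1}
\norm{v_k-v_0}^2\leq k\bigl(\norm{v_0}^2-\norm{v_k}^2\bigr).
\end{equation}
If $g_0=v_0$ and $E_jg_j=g_j$ for $j\geq1$, then also
\begin{equation}\label{eq:proj2}
\norm{v_k-g_k}\leq\sum_{j=1}^k\norm{g_j-g_{j-1}}.
\end{equation}
\end{proposition}
\begin{proof}
We have $\norm{v_j-v_{j-1}}^2=\norm{v_{j-1}}^2-\norm{v_j}^2$, so \eqref{eq:proj1} follows from the triangle and Cauchy--Schwarz inequalities. For \eqref{eq:proj2}, apply induction to $v_j-g_j=E_j(v_{j-1}-g_{j-1})+E_j(g_{j-1}-g_j)$.
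\end{proof}

\section{System theoretical preliminaries}\label{sec:3}

This section fixes the matrix equations and kernels that we need, following \cite{FasGP25,FasGP26a,FasGP26b}, and states the known optimality conditions.

\subsection{Sylvester and Lyapunov equations}

For a system \eqref{eq:BQO} with stable $A$, define on symmetric matrices
\[
\sT(Y)=\int_0^\infty e^{At}\Bigl(\sum_{k=1}^mN_kYN_k^T\Bigr)e^{A^Tt}\,dt .
\]
The system is \emph{mean-square stable} if $\rho(\sT)<1$; see \cite{Dam08}. If $\norm{e^{At}}\leq\beta e^{-\alpha t}$ with $\alpha>0$, then Proposition~\ref{prop:pos} gives
\begin{equation}\label{eq:q}
\norm{\sT}\leq q:=\beta^2\norm{\mathcal N}^2/(2\alpha).
\end{equation}
So the assumption $q<1$ made in \cite{FasGP26a,FasGP26b} implies mean-square stability.

From now on, $\So$ is mean-square stable. We write $\Sigma_r$ for the set of systems $\Sh$ of order $r$ with stable $\wh A$ and arbitrary $\wh N_k$. The mean-square stable ones form an open subset $\Sigma_r^s$ of the space of coefficient matrices. Quantities that belong to $\Sh$ carry a hat. For $\Sh\in\Sigma_r$, let $X_i\in\R^{n\times r}$ solve
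\begin{equation}\label{eq:X}
AX_1+X_1\wh A^T+B\wh B^T=0,\qquad
AX_{i+1}+X_{i+1}\wh A^T+\sum_{k=1}^mN_kX_i\wh N_k^T=0,
\end{equation}
and let $\wh P_i\geq 0$ solve
\begin{equation}\label{eq:Phat}
\wh A\wh P_1+\wh P_1\wh A^T+\wh B\wh B^T=0,\qquad
\wh A\wh P_{i+1}+\wh P_{i+1}\wh A^T+\sum_{k=1}^m\wh N_k\wh P_i\wh N_k^T=0.
\end{equation}
The matrices $P_i$ are defined as in \eqref{eq:Phat} without hats, so that $P_{i+1}=\sT(P_i)$. Partial sums are written $X^{(K)}=X_1+\dots+X_K$, and likewise $\wh P^{(K)}$ and $P^{(K)}$. The Gramian $P=\sum_iP_i$ satisfies $P-P^{(K)}=\sT^K(P)$.

\subsection{$\sH_2$ optimal reduction for polynomial BQO systems}

Put $\bar P_1=e^{At_1}B$ and $\bar P_{i+1}=e^{At_{i+1}}[N_1\bar P_i\,\dots\,N_m\bar P_i]$. The kernels of $\So$ are
\[
h_{C,i}=C\bar P_i,\qquad
h_{M,i,j}=[\vect(M_1)\,\dots\,\vect(M_p)]^T(\bar P_i\otimes\bar P_j),\qquad i,j\geq1,
\]
where the two factors in $h_{M,i,j}$ have separate time variables. We identify a system with its family of kernels. Its $\sH_2$ norm, which may be infinite, is given by
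\[
\norm{\So}^2=\sum_i\int\norm{h_{C,i}}_F^2+\sum_{i,j}\int\norm{h_{M,i,j}}_F^2 ,
\]
with every time variable running over $[0,\infty)$. Square-summable kernel families form a Hilbert space $\sH$. By \cite[Sections 3 and 4]{FasGP26a}, we have $P_i=\int\bar P_i\bar P_i^T$ and
\begin{equation}\label{eq:inner}
\langle h_{C,i},\wh h_{C,i}\rangle=\tr(CX_i\wh C^T),\qquad
\langle h_{M,i,j},\wh h_{M,i,j}\rangle=\sum_{l=1}^p\tr(X_i^TM_lX_j\wh M_l).
\end{equation}

The \emph{polynomial BQO system} $\So^K$ keeps the kernels with $i,j\leq K$ and sets the others to zero. This truncation is an orthogonal projection on $\sH$. Applying \eqref{eq:inner} with $\Sh=\So$ and using $P-P^{(L)}=\sT^L(P)$, we obtain
\begin{equation}\label{eq:tail}
\delta_L:=\norm{\So-\So^L}\leq\kappa\norm{\sT^L}^{1/2},\qquad
\kappa^2:=\norm{P}\norm{C}_F^2+2\norm{P}^2\sum_{l=1}^p\norm{M_l}_F^2 .
\end{equation}
The optimal values of the untruncated and the truncated problem are
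\[
e_r=\inf_{\Sh\in\Sigma_r}\norm{\So-\Sh},\qquad
e_r^K=\inf_{\Sh\in\Sigma_r}\norm{\So^K-\Sh^K},
\]
and we set $e_0=\norm{\So}$. Clearly $e_r^K\leq e_r\leq e_{r-1}$.

\begin{theorem}[{\cite[Theorem 4.4]{FasGP26b}}]\label{thm:FGP}
Let $\Sh\in\Sigma_r$ be a local minimizer of $\norm{\So^K-\Sh^K}$. With $\Omega=C^T\wh C+2\sum_lM_lX^{(K)}\wh M_l$, let
\begin{equation}\label{eq:Pi}
A^T\Pi_1+\Pi_1\wh A+\Omega=0,\qquad
A^T\Pi_{i+1}+\Pi_{i+1}\wh A+\sum_{k=1}^mN_k^T\Pi_i\wh N_k=0.
\end{equation}
Define $\Psi_i$ in the same way with $\Sh$ and $\wh P^{(K)}$ in place of $\So$ and $X^{(K)}$. Then, for all $k$ and $l$,
\begin{subequations}\label{eq:opt}
\begin{align}
\sum_{i+j\leq K+1}(\Psi_j\wh P_i-\Pi_j^TX_i)&=0,\qquad \sum_{j\leq K}(\Psi_j\wh B-\Pi_j^TB)=0,\\
\sum_{i+j\leq K}(\Psi_j\wh N_k\wh P_i-\Pi_j^TN_kX_i)&=0,\label{eq:optN}\\
\wh C\wh P^{(K)}-CX^{(K)}&=0,\qquad \wh P^{(K)}\wh M_l\wh P^{(K)}-(X^{(K)})^TM_lX^{(K)}=0.\label{eq:optC}
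\end{align}
\end{subequations}
\end{theorem}

\section{From truncated to untruncated $\sH_2$ optimality}\label{sec:4}

We first construct the correction. We then use it to compare the two problems at a finite index $K$, and finally we let $K$ grow with $\So$ and $r$ fixed.

\subsection{A stabilizing correction}

Fix integers $L\geq1$ and $K\geq2L-1$, and set
\begin{equation}\label{eq:const}
\theta=\frac{\pi}{2(K-2L+2)},\qquad\omega=(L-1)\theta,\qquad\Gamma=(1+\omega^2)^2 .
\end{equation}
For $i\in\mathbb Z$, define the window
\begin{equation}\label{eq:window}
\psi_i=\cos\varphi_i,\qquad\varphi_i=\min\bigl\{\pi/2,\ \theta\max\{i-L,0\}\bigr\}.
\end{equation}
Thus $\psi_i=1$ for $i\leq L$, and $\psi_i=0$ for $i\geq K-L+2$.

\begin{definition}\label{def:corr}
For $\Sh\in\Sigma_r$, let
\[
G=\sum_{i\geq1}\psi_i^2\wh P_i,\qquad G_+=\sum_{i\geq1}\psi_i\psi_{i+1}\wh P_i,\qquad Z=G_+G^\dagger .
\]
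The \emph{corrected system} $\St$ has the matrices $\wh A$, $\wh B$, $\wh C$, $\wh M_l$, and $\wt N_k=\wh N_kZ$.
\end{definition}

Quantities that belong to $\St$ carry a tilde. To analyze $\St$, we work with the rows of the state kernels. Let
\[
\sK=L^2([0,\infty),\R^m),\qquad\sF=\bigoplus_{i\geq1}\sK^{\otimes i},\qquad\sF^j=\bigoplus_{i=1}^j\sK^{\otimes i}\subset\sF .
\]
Define $f_i:\R^r\to\sK^{\otimes i}$ by $f_ic=c^T\wh{\bar P}_i$, where the first tensor factor carries $t_i$ and the outermost input index. Then $f_i^*f_i=\wh P_i$ and
\begin{equation}\label{eq:rec}
(f_1c)(t)=\wh B^Te^{\wh A^Tt}c,\qquad f_{i+1}=(I\otimes f_i)R,\qquad (Rc)(t,k)=\wh N_k^Te^{\wh A^Tt}c,
\end{equation}
with $R:\R^r\to\sK\otimes\R^r$. We write $fc=(f_ic)_{i\geq1}$, which need not be square-summable, and $f^Kc\in\sF^K$ for its first $K$ components. The iterates $R^{[0]}=I$ and $R^{[j+1]}=(I\otimes R)R^{[j]}$ satisfy
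\begin{equation}\label{eq:iter}
f_{i+j}=(I\otimes f_i)R^{[j]},\qquad (R^{[j]})^*(I\otimes Y)R^{[j]}=\wh\sT^j(Y).
\end{equation}
The same formulas hold for $\St$, with $\wt f_1=f_1$ and $\wt R=(I\otimes Z^T)R$.

In this notation $\sH=(\sF\oplus(\sF\otimes\sF))^p$. If $\wh c_l^{\,T}$ is the $l$-th row of $\wh C$, the $l$-th output component of $\Sh^K$ is
\begin{equation}\label{eq:output}
f^K\wh c_l\ \oplus\ (f^K\otimes f^K)\vect(\wh M_l).
\end{equation}
Replacing $f^K$ by $\wt f$ gives the $l$-th component of $\St$.

Define $U:\R^r\to\sF$ by $Uc=(\psi_if_ic)_{i\geq1}$, and let $E$ be the orthogonal projection onto its range. For $j\geq1$, let $E_j$ be the orthogonal projection $I\oplus(I\otimes E)$ on $\sF=\sF^j\oplus(\sK^{\otimes j}\otimes\sF)$. These projections generate the kernels of $\St$ one after the other.

\begin{lemma}\label{lem:stable}
Let $c\in\R^r$, $v_0=Uc$, and $v_j=E_jv_{j-1}$. Then
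\begin{equation}\label{eq:vj}
v_j=(\wt f_1c,\dots,\wt f_jc)\oplus(I\otimes U)\wt R^{[j]}c .
\end{equation}
Moreover, $\rho(\wt\sT)\leq(K/(K+1))^{1/K}$, so $\St$ is mean-square stable.
\end{lemma}
\begin{proof}
Let $U_+c=(\psi_{i+1}f_ic)_{i\geq1}$. Then $U^*U=G$, $U^*U_+=G_+$, and $E=UG^\dagger U^*$, whence $EU_+=UZ^T$. Since $\psi_1=1$, the recursion \eqref{eq:rec} gives
\begin{equation}\label{eq:U}
U=f_1\oplus(I\otimes U_+)R,\qquad\text{and so}\qquad E_1U=f_1\oplus(I\otimes U)\wt R .
\end{equation}
On $\sF^j\oplus(\sK^{\otimes j}\otimes\sF)$ we have $E_{j+1}=I\oplus(I\otimes E_1)$. Thus \eqref{eq:vj} follows by induction from \eqref{eq:U} and \eqref{eq:iter}.

Let $\xi$ be the norm of the part of $v_K$ orthogonal to $\sF^K$. By \eqref{eq:vj} and \eqref{eq:iter}, $\xi^2=c^T\wt\sT^K(G)c$. Because $v_0\in\sF^K$, the estimate \eqref{eq:proj1} yields
\[
\xi^2\leq\norm{v_K-v_0}^2\leq K(c^TGc-\xi^2).
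\]
Therefore $\wt\sT^K(G)\leq\frac{K}{K+1}G$. If $Gc=0$, then $Uc=0$, so $(I\otimes U_+)Rc=0$ by \eqref{eq:U}, and $\wt Rc=(I\otimes G^\dagger U^*U_+)Rc=0$. Hence $\wt\sT(I)=\wt R^*\wt R\leq\gamma G$ for some $\gamma>0$, and Proposition~\ref{prop:pos} applies.
\end{proof}

The next lemma represents the correction by a linear operator that leaves the first $L$ levels unchanged and has controlled norm.

\begin{lemma}\label{lem:transfer}
For every $\Sh\in\Sigma_r$ there is a linear operator $\boldsymbol\Lambda$ on $\sH$ with
\[
\norm{\boldsymbol\Lambda}\leq\Gamma,\qquad\boldsymbol\Lambda\Sh^K=\St,\qquad\boldsymbol\Lambda F^L=F^L\quad\text{for all }F\in\sH .
\]
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{eq:claim}
\norm{s-\wt fc}\leq(1+\omega^2)\norm{s-f^Kc}\qquad\text{for all }s\in\sF^L,\ c\in\R^r .
\end{equation}
Let $v_j$ be as in Lemma~\ref{lem:stable}. For $j\geq L$ we have $E_js=s$, and so $\norm{s-v_j}\leq\norm{s-v_{L-1}}$. The first $j$ components of $v_j$ are those of $\wt fc$. Letting $j\to\infty$, we get
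\[
\norm{s-\wt fc}\leq\norm{s-v_{L-1}}.
\]
We compare $v_j$ with the sequence obtained by sliding the window along $fc$,
\[
g_j=(\psi_{i-j}f_ic)_{i\geq1}=(f_1c,\dots,f_jc)\oplus(I\otimes U)R^{[j]}c .
\]
The second form shows that $E_jg_j=g_j$ and $g_0=v_0$. By \eqref{eq:proj2},
\begin{equation}\label{eq:slide}
\norm{s-\wt fc}\leq\norm{s-g_{L-1}}+\sum_{j=1}^{L-1}\norm{g_j-g_{j-1}} .
\end{equation}

Put $d=s-f^Kc$. For $0\leq j\leq L-1$, the weight $\psi_{i-j}$ equals $1$ if $i\leq L$ and equals $0$ if $i>K$. As $s_i=0$ for $i>L$, it follows that $s-g_j=(\psi_{i-j}d_i)_i$. Let $\chi_i=\varphi_{i-L+1}$ and
\[
a=\norm{(d_i\cos\chi_i)_i},\qquad b=\norm{(d_i\sin\chi_i)_i}.
\]
Then $a^2+b^2=\norm{d}^2$ and $\norm{s-g_{L-1}}=a$. For $1\leq j\leq L-1$, we have
\[
\chi_i\leq\varphi_{i-j}\leq\chi_i+(L-1-j)\theta,\qquad0\leq\varphi_{i-j+1}-\varphi_{i-j}\leq\theta .
\]
Together with $\sin x\leq\sin\chi_i+x-\chi_i$ for $x\geq\chi_i$, this gives
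\[
0\leq\psi_{i-j}-\psi_{i-j+1}=\int_{\varphi_{i-j}}^{\varphi_{i-j+1}}\sin x\,dx\leq\theta\sin\chi_i+\bigl(L-j-\tfrac12\bigr)\theta^2 .
\]
Hence $\norm{g_j-g_{j-1}}\leq\theta b+(L-j-\frac12)\theta^2\norm{d}$. Summation in \eqref{eq:slide} yields
\[
\norm{s-\wt fc}\leq a+\omega b+\tfrac12\omega^2\norm{d}
\leq\bigl(\sqrt{1+\omega^2}+\tfrac12\omega^2\bigr)\norm{d}\leq(1+\omega^2)\norm{d},
\]
which is \eqref{eq:claim}.

By \eqref{eq:claim}, the rule $\Lambda(s-f^Kc)=s-\wt fc$ defines a linear operator of norm at most $1+\omega^2$ on the closed subspace $\sF^L+f^K(\R^r)$. Extend it by zero on the orthogonal complement. It is the identity on $\sF^L$, and $\Lambda f^K=\wt f$. In view of \eqref{eq:output}, the operator $\boldsymbol\Lambda$ that acts as $\Lambda\oplus(\Lambda\otimes\Lambda)$ on each output component has the required properties.
\end{proof}

\subsection{$\sH_2$ optimality at a finite truncation index}

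Let $\sD$ multiply $h_{C,i}$ by $i-1$ and $h_{M,i,j}$ by $i+j-2$. By \eqref{eq:tail}, $\norm{\sD\So}$ is finite. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\So$ be mean-square stable, let $r,L\geq1$ and $K\geq2L-1$, let $\Gamma$ be given by \eqref{eq:const}, and let $\delta_L=\norm{\So-\So^L}$. For every $\Sh\in\Sigma_r$, the corrected system $\St$ is mean-square stable, and the following statements hold.
\begin{enumerate}
\item[(a)] The untruncated error satisfies
\begin{equation}\label{eq:main}
\norm{\So-\St}\leq\Gamma\norm{\So^K-\Sh^K}+(1+\Gamma)\delta_L .
\end{equation}
In particular, whether or not the infima are attained,
\begin{equation}\label{eq:values}
e_r^K\leq e_r\leq\Gamma e_r^K+(1+\Gamma)\delta_L .
\end{equation}
\item[(b)] If $\Sh$ minimizes the truncated error over a set $\mathcal U\subset\Sigma_r$, such as a neighborhood of $\Sh$ or all of $\Sigma_r$, then
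\[
\norm{\So-\St}\leq\Gamma\inf_{\So'\in\mathcal U}\norm{\So-\So'}+(1+\Gamma)\delta_L .
\]
\item[(c)] If $\Sh$ satisfies the conditions \eqref{eq:opt}, then $\norm{\So^K-\Sh^K}\leq\norm{\So}$ and
\[
\norm{\Sh^K-\St}\leq(1+\Gamma)\Bigl(\delta_L+\sqrt{\norm{\So^K-\Sh^K}\,\norm{\sD\So}/L}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Stability is part of Lemma~\ref{lem:stable}. With $\boldsymbol\Lambda$ from Lemma~\ref{lem:transfer},
\[
\So-\St=\boldsymbol\Lambda(\So^K-\Sh^K)+(\So-\So^L)-\boldsymbol\Lambda(\So^K-\So^L).
\]
Since $\norm{\So^K-\So^L}\leq\delta_L$, this proves \eqref{eq:main}, and taking the infimum over $\Sh$ proves \eqref{eq:values}. Part (b) follows because the truncated error of any $\So'$ is at most its untruncated error.

For (c), put $\sE=\So^K-\Sh^K$. Taking the trace inner product of the equations \eqref{eq:optC} with $\wh C$ and $\wh M_l$ and using \eqref{eq:inner}, we obtain $\langle\sE,\Sh^K\rangle=0$. Hence $\norm{\sE}\leq\norm{\So}$.

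Next, let $\zeta_{j,i}=\sum_k\tr(\Pi_j^TN_kX_i\wh N_k^T)$. By \eqref{eq:X},
\[
\zeta_{j,i}=-\tr\bigl((A^T\Pi_j+\Pi_j\wh A)^TX_{i+1}\bigr).
\]
By \eqref{eq:Pi}, the right-hand side equals $\zeta_{j-1,i+1}$ if $j\geq2$, and $\tr(\Omega^TX_{i+1})$ if $j=1$. So $\zeta_{j,i}=\tr(\Omega^TX_{i+j})$. The second expression in \eqref{eq:inner} is symmetric in $i$ and $j$, and therefore
\[
\sum_{i+j\leq K}\zeta_{j,i}=\sum_{\nu=1}^K(\nu-1)\tr(\Omega^TX_\nu)=\langle\So^K,\sD\Sh^K\rangle .
\]
The same computation with $\Psi_j$ and $\wh P_i$ gives $\langle\Sh^K,\sD\Sh^K\rangle$. Thus, multiplying \eqref{eq:optN} by $\wh N_k^T$, taking traces, and summing over $k$, we find $\langle\sE,\sD\Sh^K\rangle=0$. Every kernel discarded at the index $L$ is multiplied by at least $L$ under $\sD$. Consequently,
\[
L\norm{\sE-\sE^L}^2\leq\langle\sE,\sD\sE\rangle=\langle\sE,\sD\So^K\rangle\leq\norm{\sE}\norm{\sD\So}.
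\]
It remains to note that $\Sh^K-\St=(I-\boldsymbol\Lambda)(\Sh^K-\Sh^L)$ and $\norm{\Sh^K-\Sh^L}\leq\delta_L+\norm{\sE-\sE^L}$.
\end{proof}

With $L=\lceil K/3\rceil$, part (c) says that every polynomial system solving \eqref{eq:opt} lies within $O(K^{-1/2})$ of a mean-square stable system of the same order. The constant depends on $\So$ only. Under the assumption of \cite{FasGP26b} on the original system, part (b) leads to an explicit choice of $K$.

\begin{corollary}\label{cor:K}
Assume $q<1$ in \eqref{eq:q}, let $0<\varepsilon\leq1$, and let $K\geq5L/\sqrt\varepsilon$. Then for every $r$ and every global minimizer $\Sh\in\Sigma_r$ of the truncated error,
\[
\norm{\So-\St}\leq(1+\varepsilon)e_r+3\kappa q^{L/2}.
\]
\end{corollary}
\begin{proof}
We have $K-2L\geq3L/\sqrt\varepsilon$, so $\omega^2\leq\pi^2\varepsilon/36\leq\varepsilon/3$ and $\Gamma\leq1+\varepsilon\leq2$. Now combine Theorem~\ref{thm:main}(b) with \eqref{eq:q} and \eqref{eq:tail}.
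\end{proof}

\begin{remark}
Taking $L$ to be a suitable multiple of $\log K$ in \eqref{eq:values} gives
\[
\sup_r\,(e_r-e_r^K)=O(K^{-2}\log^2K)
\]
for every mean-square stable $\So$. If only the original system is truncated, that is, if $\norm{\So^L-\Sh}$ is minimized, the bound $e_r+2\delta_L$ is immediate from the triangle inequality. That problem retains the stability constraint and the generalized Lyapunov equation of the reduced model. Theorem~\ref{thm:main} quantifies the cost of dropping both, as is done in Theorem~\ref{thm:FGP}.
\end{remark}

\subsection{$\sH_2$ optimality for large truncation indices}

Theorem~\ref{thm:FGP} presupposes a minimizer. We now show that global minimizers exist for large $K$ if $e_r<e_{r-1}$.

Since $\sF=\sK\otimes(\R\oplus\sF)$, an element $w\in\sF$ is a square-integrable function $w(t,k)$ with values in $\R\oplus\sF$. Define the shifts $(\sigma_tw)(\cdot,k)=w(\cdot+t,k)$, and let $J_kw$ be the $\sF$-component of $\int_0^\infty e^{-t}w(t,k)\,dt$. These are bounded operators on $\sF$. If $\wh b_k$ is the $k$-th column of $\wh B$, then \eqref{eq:rec} gives
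\begin{equation}\label{eq:shift}
\sigma_tf^K=f^Ke^{\wh A^Tt},\qquad
\int_0^\infty e^{-t}(f^Kc)(t,k)\,dt=\bigl(\wh b_k^T\oplus f^{K-1}\wh N_k^T\bigr)(I-\wh A^T)^{-1}c .
\end{equation}
For a mean-square stable system, the same identities hold with $f$ in place of $f^K$ and $f^{K-1}$. The following converse is a version of the shift realization of \cite{Fra80}.

\begin{lemma}\label{lem:real}
Let $f:\R^d\to\sF$ be linear and injective, and let its range $W$ be invariant under all $\sigma_t$ and $J_k$. Then the components of $f$ satisfy \eqref{eq:rec} for a mean-square stable triple $(\wh A,\wh B,\wh{\mathcal N})$ of order $d$.
\end{lemma}
\begin{proof}
The semigroup $\sigma_t$ is strongly continuous and tends to zero strongly. Hence $\sigma_tf=fe^{\wh A^Tt}$ with a stable $\wh A$. The elements of $W$ lie in the domain of the generator, so they are continuous in $t$, and
\[
(fc)(t,k)=(fe^{\wh A^Tt}c)(0,k).
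\]
It follows that the $\sF$-component of $(fc)(0,k)$ is $J_kf(I-\wh A^T)c\in W$. We can therefore define $\wh B$ and $\wh N_k$ by $(fc)(0,k)=\wh b_k^Tc\oplus f\wh N_k^Tc$, and this gives \eqref{eq:rec}. Finally, $\wh P=f^*f>0$ and $\wh\sT^K(\wh P)=\wh P-\wh P^{(K)}\to0$. So $\rho(\wh\sT)<1$ by Proposition~\ref{prop:pos}.
\end{proof}

We call two systems \emph{similar} if they differ by a change of state coordinates.

\begin{theorem}\label{thm:large}
Let $\So$ be mean-square stable and assume $e_r<e_{r-1}$. Then there are constants $K_0$, $\gamma>0$, $\mu\in(0,1)$ and a compact set $\mathcal C\subset\Sigma_r^s$, all depending on $\So$ and $r$, such that the following holds for $K\geq K_0$. The infimum $e_r^K$ is attained. Every global minimizer $\Sh$ of the truncated error is similar to an element of $\mathcal C$ and satisfies
\[
\norm{\So-\Sh}\leq e_r+\gamma\mu^K .
\]
In particular, \eqref{eq:opt} has a mean-square stable solution. As $K\to\infty$, every accumulation point of these minimizers in $\mathcal C$ is a global minimizer of the untruncated error.
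\end{theorem}
\begin{proof}
Consider any sequence $\Sh_\nu\in\Sigma_r$ with $\norm{\So^\nu-\Sh_\nu^\nu}\leq e_r+1/\nu$. We first show that, after changes of coordinates, a subsequence converges in $\Sigma_r^s$.

For $0\leq j\leq r+1$ and $\nu>r+1$, let $W_\nu^j\subset\sF$ be the range of the map $f^{\nu-j}$ of $\Sh_\nu$, and choose an orthonormal basis of it. Pass to a subsequence along which, for each $j$, the dimension is constant and the basis vectors converge weakly. Let $W^j$ be the span of their limits. Then $\dim W^j\leq r$, and $W^j$ is the set of weak limits of bounded sequences $w_\nu\in W_\nu^j$. Deleting the component of index $\nu-j$ changes neither boundedness nor the weak limit, so $W^j\subset W^{j+1}$. We can thus fix $j\leq r$ with $W^j=W^{j+1}=:W$. By \eqref{eq:shift}, $\sigma_tW_\nu^j\subset W_\nu^j$ and $J_kW_\nu^j\subset W_\nu^{j+1}$. Hence $W$ is invariant under all $\sigma_t$ and $J_k$.

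The systems $\Sh_\nu^{\nu-j}$ are bounded in $\sH$. By \eqref{eq:output}, they have bounded coordinates with respect to the chosen bases of $W_\nu^j$ and their tensor products. Along a further subsequence these coordinates converge. Then $\Sh_\nu^{\nu-j}$ converges weakly to some $F\in(W\oplus(W\otimes W))^p$ with symmetric quadratic part, and $\norm{\So-F}\leq e_r$. By Lemma~\ref{lem:real}, $F$ is a mean-square stable BQO system of order $\dim W$. The assumption $e_r<e_{r-1}$ forces $\dim W=r$.

In particular $\dim W_\nu^j=r$. Choose state coordinates in which the map $f^{\nu-j}$ of $\Sh_\nu$, now denoted by $V_\nu$, sends the standard basis to the chosen orthonormal basis. The output matrices of $\Sh_\nu$ are then the coordinates just considered, so they converge. Moreover, $V_\nu$ converges weakly to an injective map $V$ with range $W$. Let $(\wh A,\wh B,\wh{\mathcal N})$ be the triple that Lemma~\ref{lem:real} assigns to $V$. Since $V^*V_\nu\to V^*V>0$, the first identity in \eqref{eq:shift} yields
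\[
e^{\wh A_\nu^Tt}=(V^*V_\nu)^{-1}V^*\sigma_tV_\nu\to e^{\wh A^Tt}\qquad\text{for every }t\geq0 .
\]
These matrices are contractions because $V_\nu$ is an isometry. Integration against $e^{-t}$ gives $(I-\wh A_\nu^T)^{-1}\to(I-\wh A^T)^{-1}$, and so $\wh A_\nu\to\wh A$. The scalar component of the second identity in \eqref{eq:shift} now gives $\wh B_\nu\to\wh B$. Its $\sF$-component reads
\[
J_kV_\nu(I-\wh A_\nu^T)=V_\nu'\wh N_{\nu,k}^T,
\]
where $V_\nu'$ is $V_\nu$ without its last component. Applying $V^*$ and using $V^*V_\nu'\to V^*V$, we get $\wh N_{\nu,k}\to\wh N_k$. Thus the subsequence converges in $\Sigma_r^s$.

Exhaust the open set $\Sigma_r^s$ by compact sets $\mathcal C_\nu$, each contained in the interior of the next. There is an index $K_0$ such that every $\Sh\in\Sigma_r$ with
\begin{equation}\label{eq:level}
\norm{\So^{K_0}-\Sh^{K_0}}\leq e_r+1/K_0
\end{equation}
is similar to an element of $\mathcal C:=\mathcal C_{K_0}$. Otherwise there would be a sequence as above in which no $\Sh_\nu$ is similar to an element of $\mathcal C_\nu$, contradicting the convergence just proved.

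Let $K\geq K_0$. The truncated error is nondecreasing in $K$, and $e_r^K\leq e_r$. So all global minimizers satisfy \eqref{eq:level}, as do all but finitely many terms of a minimizing sequence. By continuity and compactness, $e_r^K$ is attained. On $\mathcal C$, the norms $\norm{\wh\sT^K}$ decay geometrically and uniformly, by compactness and the Cauchy integral formula. The error bound follows from \eqref{eq:triangle} and from \eqref{eq:tail} applied to $\So$ and $\Sh$. The same estimate shows that the untruncated error is a uniform limit of continuous functions on $\mathcal C$, which proves the last assertion.
\end{proof}

\section{Computing stable reduced models: Algorithm and examples}\label{sec:5}

We summarize the construction as an algorithm and then examine how far Theorem~\ref{thm:main} can be improved.

\subsection{A correction step for truncated $\sH_2$ reduction}

Algorithm~\ref{alg} can follow any method that returns a stable $\wh A$, including the truncated iteration of \cite{FasGP26b}. It costs $O(Kmr^3)$ operations and does not access the original system. The bound \eqref{eq:main} is valid whether or not the preceding method has converged.

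\begin{algorithm}[ht]
\caption{Stabilizing correction of a reduced BQO system}\label{alg}
\begin{algorithmic}[1]
\Require $\wh A$ (stable), $\wh B$, $\wh C$, $\wh N_k$, $\wh M_l$, and indices $L\geq1$, $K\geq2L-1$
\Ensure a mean-square stable system $\St$ of order $r$ that satisfies \eqref{eq:main}
\State Solve the standard Lyapunov equations \eqref{eq:Phat} for $\wh P_1,\dots,\wh P_{K-L+1}$.
\State With the window \eqref{eq:window}, form $G=\sum_i\psi_i^2\wh P_i$ and $G_+=\sum_i\psi_i\psi_{i+1}\wh P_i$.
\State Replace each $\wh N_k$ by $\wh N_kG_+G^\dagger$.
\end{algorithmic}
\end{algorithm}

The algorithm does not find a global minimizer of the truncated problem, which is nonconvex. We also do not claim that $\St$ satisfies the truncated or the untruncated optimality conditions exactly.

\subsection{Examples}\label{sec:examples}

The examples are built from systems with $m=p=1$, $A=-\frac12I$, and $M_1=0$. Their kernels are
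\[
h_{C,i}=CN_1^{i-1}B\,\xi_i,\qquad\xi_i=e^{-(t_1+\dots+t_i)/2},
\]
and each $\xi_i$ has norm one. We describe such a system by the power series $g(z)=C(I-zN_1)^{-1}B$. The $\sH_2$ norm is the Euclidean norm of its coefficients, and truncation keeps the first $K$ of them. A companion matrix realizes $g=g_1/g_2$ with order $r$ whenever $\deg g_1<r$, $\deg g_2\leq r$, and $g_2(0)\neq0$. A polynomial $g$ is realized with nilpotent $N_1$, hence by a mean-square stable system.

The first example shows that the range $K\geq2L-1$ is exact.

\begin{proposition}\label{prop:threshold}
For $L\geq2$ and $r=L-1$, there is a mean-square stable system with $\delta_L=0$ and $e_r>0$ such that $e_r^K=0$ for all $K\leq2L-2$.
\end{proposition}
\begin{proof}
Take $g(z)=(1+z)^r$. Polynomial division gives $z^{2r}=g_2g-g_1$ with $\deg g_2=r$ and $\deg g_1<r$. Here $g_2$ is the polynomial part of $z^r(1+1/z)^{-r}$, so $g_2(0)=\binom{-r}{r}\neq0$. Therefore $g_1/g_2$ has order $r$ and shares its first $2r$ coefficients with $g$. This proves $e_r^K=0$ for $K\leq2r$.

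For any $\Sh\in\Sigma_r$, we have $\langle\wh h_{C,i},\xi_i\rangle=\wh C(Y\wh N_1)^{i-1}Y\wh B$ with $Y=(\frac12I-\wh A)^{-1}$. The $L\times L$ Hankel matrix of these numbers has rank at most $r$. The corresponding matrix of $\So$ has ones on the antidiagonal and zeros below it. It therefore has positive distance from the singular matrices, and so $e_r>0$.
\end{proof}

The second example shows that the correction is needed for every $K\geq2$, even if the original system is almost linear.

\begin{proposition}\label{prop:need}
For every $K\geq2$ and $\varepsilon>0$, there are two mean-square stable bilinear systems with $\delta_1\leq\varepsilon e_1$ and $e_1<e_0$ that have the following properties for $r=1$. For the first, global minimizers of the truncated error exist, and all of them have infinite untruncated error. For the second, no global minimizer of the truncated error exists.
\end{proposition}
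\begin{proof}
Let $m=p\geq2$, and let $\So$ consist of $m$ decoupled channels. The first channel $\So_1$ is given by a polynomial $g$ of degree less than $K$ and norm one. Each other channel is linear with kernel $\frac12e^{-t/2}$. Then $\So=\So^K$ and $\delta_1\leq1$. Keeping one linear channel shows that $e_1<e_0$.

For $\Sh\in\Sigma_1$, the kernels $\wh h_{C,1},\dots,\wh h_{C,K}$ form a tensor product $\wh C\otimes w\otimes\wh B$, where $w$ contains the time variables and the indices of the $\wh N_k$. By the Cauchy--Schwarz inequality,
\[
\langle\So,\Sh^K\rangle\leq\norm{w}\Bigl(|\wh C_1\wh B_1|+\tfrac12\sum_{l\geq2}|\wh C_l\wh B_l|\Bigr)\leq\norm{w}\norm{\wh C}\norm{\wh B}\leq\norm{\Sh^K}.
\]
Equality throughout requires $\Sh^K$ to be a multiple of $\So_1$. Hence
\[
\norm{\So-\Sh^K}^2\geq\norm{\So}^2-1=(m-1)/4,
\]
with equality exactly when $\Sh^K=\So_1$. In particular, $\delta_1\leq\varepsilon e_1$ for large $m$.

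For $g=K^{-1/2}(1+z+\dots+z^{K-1})$, equality is attained by the series $K^{-1/2}/(1-z)$. The kernel norms $\norm{\wh h_{C,i}}$ of a system of order one form a geometric sequence. For a minimizer, its first two terms are equal and nonzero, so $\norm{\Sh}=\infty$.

For $g=z^{K-1}$, the lower bound is approached by $\lambda^{1-K}/(1-\lambda z)$ as $\lambda\to\infty$. It is not attained, because at order one $\wh h_{C,1}=0$ implies $\wh h_{C,K}=0$.
\end{proof}

The third example shows that the constant cannot tend to one exponentially fast for a correction that, like Algorithm~\ref{alg}, uses only $\Sh$. We need the fact that any truncation $\Sh^L$ is itself a mean-square stable BQO system. Indeed, it is realized by the cascade
\[
\dot x_1=\wh Ax_1+\wh Bu,\qquad\dot x_i=\wh Ax_i+\sum_k\wh N_kx_{i-1}u_k,\quad 2\leq i\leq L,
\]
with the output evaluated at $x_1+\dots+x_L$. Parallel connections realize linear combinations of such systems.

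\begin{proposition}\label{prop:rate}
Let $L\geq2$ and $K\geq2L-1$, and let $\Sh\in\Sigma_1$ have the series $1/(1-z)$. Suppose that $\mathcal Q\in\Sigma_1$ and $\Gamma'>0$ satisfy $\norm{\So-\mathcal Q}\leq\Gamma'\norm{\So^K-\Sh^K}$ for all mean-square stable $\So$ with $\delta_L=0$. Then
\[
\Gamma'^2\geq1+2^{-17}(L/K)^3 .
\]
\end{proposition}
\begin{proof}
We may assume $\Gamma'^2\leq2$. The choice $\So=0$ gives $\norm{\mathcal Q}^2\leq2K$. The kernels $h_{C,i}$ of $\mathcal Q$ therefore have norms $y_i=y_1\lambda^{i-1}$ with $0\leq\lambda<1$. Put $\Delta=\norm{\Sh^L-\mathcal Q^L}$ and $\ell=\lfloor L/2\rfloor+1$. Then $\Delta^2\geq\sum_{i\leq L}(1-y_i)^2$.

If $y_\ell<\frac12$, then $\Delta^2\geq L/8$. Otherwise, $y_1^2/(1-\lambda^2)\leq2K$ gives $1-\lambda\geq1/(16K)$. So $y_i-y_{i+1}\geq1/(32K)$ for $i<\ell$, and
\[
\Delta^2\geq\frac1\ell\sum_{i<j\leq\ell}(y_i-y_j)^2\geq\frac{\ell(\ell^2-1)}{12(32K)^2}.
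\]
In both cases $\Delta^2\geq2^{-17}L^3/K^2$.

Now take $\So=\Sh^L+\eta(\Sh^L-\mathcal Q^L)$ with $\eta=(K-L)/\Delta^2$. Then $\norm{\So-\mathcal Q}\geq(1+\eta)\Delta$, while
\[
\norm{\So^K-\Sh^K}^2=\eta^2\Delta^2+K-L=\eta(1+\eta)\Delta^2 .
\]
Hence $\Gamma'^2\geq1+1/\eta\geq1+\Delta^2/K$.
\end{proof}

\section{Conclusion}

For a mean-square stable BQO system and $K\geq2L-1$, any reduced model with a stable state matrix can be corrected to a mean-square stable model of the same order. The untruncated error of the result is controlled by the truncated error and the tail of the original system, with constants that depend only on $K$ and $L$. This adds stability and error guarantees to the necessary conditions of \cite{FasGP26b}, and the range of $K$ is exact. If $e_r<e_{r-1}$, global minimizers of the truncated problem exist for large $K$ and are themselves mean-square stable. For corrections that use only the reduced model, the best decay exponent of $\Gamma-1$ in $K/L$ lies between $2$ and $3$. We have not determined it, nor whether the optimal values in \eqref{eq:values} admit a faster rate that is uniform in $r$.

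\end{document}
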